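# Exact Conditions on the Weights and Step Sizes of the Inertial Hybrid Mann-type Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Thammasiri and Ungchittrakool proved weak convergence of an inertial hybrid Mann-type algorithm to a common solution of a monotone Lipschitz variational inequality and a fixed point problem for a demiclosed quasi-nonexpansive mapping. Their step size is constant, and the weight $\alpha_n$ of the mapping is bounded away from zero. We keep their algorithm and their assumptions on the problem. Under the usual upper bounds on the parameters, we prove weak convergence under conditions that allow both the weights and the step sizes $\lambda_n$ to vanish.

These conditions are necessary and sufficient for convergence on the whole problem class in two regimes, each of which contains the original one. If $\inf\lambda_n>0$, the exact condition is $\sum\alpha_n=\infty$. If the weight $\beta_n$ of the Tseng vector is $O(\alpha_n)$, the exact condition includes a uniform inequality over all blocks of consecutive iterations. It excludes every sequence $\lambda_n\to0$. In contrast, suitable weights with $\beta_n/\alpha_n\to\infty$ give convergence for any vanishing step sizes with $\sum\lambda_n^2=\infty$.

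**Keywords:** Mann-type algorithm; inertial method; Tseng's method; vanishing step sizes; variational inequality problem; fixed point problem

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. A mapping $U:H\to H$ with nonempty fixed point set $Fix(U)$ is *quasi-nonexpansive* if $\|Ux-v\|\le\|x-v\|$ for all $x\in H$ and $v\in Fix(U)$. For $F:H\to H$, we write
$$VI(C,F)=\{p\in C:\langle Fp,v-p\rangle\ge0\ \text{ for all } v\in C\}.$$
We want to approximate a point of $\Omega:=Fix(U)\cap VI(C,F)$.

For each of the two problems separately, classical results require only a divergent series. Mann's iteration [8],
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nUx_n,$$
converges weakly for nonexpansive $U$ with a fixed point when $\sum\alpha_n(1-\alpha_n)=\infty$ (Reich [12]). The proximal point method converges weakly for solvable maximal monotone problems when its step sizes satisfy $\sum\lambda_n^2=\infty$ (Brézis and Lions [5]).

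For the common problem, Nadezhkina and Takahashi [10] combined Mann's iteration with the extragradient method. Thong and Hieu [15] used Tseng's method [17] and added inertia. Thammasiri and Ungchittrakool [14] then put a third vector into the last line of that algorithm. With a variable step size, their scheme reads
$$\begin{cases}w_n=x_n+\mu_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nFw_n),\\ z_n=y_n-\lambda_n(Fy_n-Fw_n),\\ x_{n+1}=\gamma_nw_n+\beta_nz_n+\alpha_nUz_n,\end{cases}\tag{1.1}$$
where $\alpha_n+\beta_n+\gamma_n=1$. The algorithm of [15] is the case $\beta_n=0$. The assumption on the problem is:

**(A)** $F:H\to H$ is monotone and $L$-Lipschitz, $U$ is quasi-nonexpansive, $I-U$ is demiclosed at zero, and $\Omega\ne\emptyset$.

**Theorem 1.1** ([14, Theorem 3.1]). *Assume (A). Let $\lambda_n\equiv\lambda\in(0,1/L)$, let $\{\mu_n\}\subseteq[0,\mu]$ be nondecreasing with $\mu<1/5$, and let $\inf\alpha_n>0$, $\beta_n\ge0$, $\gamma_n\ge1/2$. Then (1.1) converges weakly to a point of $\Omega$.*

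The upper bounds in this theorem can be relaxed by known methods. The trade-off between inertia and relaxation was studied by Attouch and Cabot [2], for Tseng's method by Boţ, Sedlmayer and Vuong [4], and for quasi-nonexpansive families by Maulén, Fierro and Peypouquet [9]. We use their range and claim no novelty for it.

Our subject is the lower bounds. The step sizes in [4] and the relaxation parameters in [9] stay away from zero. So do the weights and step sizes in the weak convergence theorems for the common problem that we know, including the self-adaptive ones (see [10, 14, 15, 16]). This makes both residuals tend to zero, and Opial's lemma finishes the proof. Without lower bounds, the usual estimates make the two residuals small only along two possibly unrelated subsequences.

Put
$$\rho_n=\alpha_n+\beta_n,\qquad \tau_n=\rho_n\lambda_n,\qquad \sigma_n=\rho_n\lambda_n^2 .$$
The classical results suggest that $\sum\alpha_n=\sum\sigma_n=\infty$ should be the right hypothesis. We show that it is necessary but not sufficient. Under the upper bounds (P) of Section 3, we prove the following.

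- The two series conditions, together with a condition on blocks of consecutive indices, imply weak convergence (Theorem 3.1).
- If $\alpha_n=O(\sigma_n)$, for instance if the step size is constant, then (1.1) converges weakly to a solution for all problems satisfying (A) if and only if $\sum\alpha_n=\infty$ (Theorem 3.2).
- If $\beta_n=O(\alpha_n)$, for instance if $\inf\alpha_n>0$, then the exact condition is that $\sum\tau_n=\infty$ and, for some constant $K$,
$$\sum_{j=m}^{n}\rho_j\lambda_j\le K\Big(1+\sum_{j=m}^{n}\rho_j\lambda_j^2\Big)\quad\text{for all } m\le n\tag{W}$$
(Theorem 3.2).

As a consequence, the third vector of [14] has a provable benefit: it makes $\lambda_n\to0$ possible, which the algorithm of [15] does not (Corollary 3.4).

Several ideas are borrowed. The weights $s_n$ below come from [2]. The comparison with proximal steps in Claim 2 is in the spirit of [5] and of Kobayashi [7]. The use of the instant at which one mapping takes over from another, in Claim 5, adapts arguments of Dye and Reich [6] on unrestricted products. For projections in finite dimensions, divergent-series conditions on weights go back to Aharoni and Censor [1].

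## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The mapping $I-U$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Uu_n\to0$ imply $Uu=u$. An *interval* is a finite set of consecutive positive integers. For a sequence $\{a_n\}$ we write $a(I)=\sum_{j\in I}a_j$ and $a[m,n)=\sum_{j=m}^{n-1}a_j$. The letter $K$ denotes a positive constant that is independent of the indices and may change from line to line.

If $\alpha+\beta+\gamma=1$, then
$$\|\alpha x+\beta y+\gamma z\|^2=\alpha\|x\|^2+\beta\|y\|^2+\gamma\|z\|^2-\alpha\beta\|x-y\|^2-\alpha\gamma\|x-z\|^2-\beta\gamma\|y-z\|^2.\tag{2.1}$$
If $U$ is quasi-nonexpansive, then
$$\langle Ux-x,x-v\rangle\le0\qquad(x\in H,\ v\in Fix(U)).\tag{2.2}$$

**Lemma 2.1** ([3, 13]). *Let $F:H\to H$ be monotone and continuous, and let $A=F+N_C$, where $N_C$ is the normal cone. Then $A$ is maximal monotone and $A^{-1}0=VI(C,F)$. For $t>0$, the resolvent $J_t=(I+tA)^{-1}$ is defined on $H$, both $J_t$ and $I-J_t$ are nonexpansive, $Fix(J_t)=VI(C,F)$, and $I-J_t$ is demiclosed at zero.*

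Since $(I-J_1)(v+v^*)=v^*$ for $v^*\in Av$, it follows that
$$\|x-J_1x\|\le\|x-v\|+2\|v^*\|\qquad(x\in H,\ v^*\in Av).\tag{2.3}$$

**Lemma 2.2** ([11]). *If $\lim\|x_n-p\|$ exists for every $p\in\Omega$, then at most one weak cluster point of $\{x_n\}$ lies in $\Omega$.*

**Lemma 2.3.** *Let $a_n,b_n\ge0$.*

1. *If $\sum a_nb_n<\infty$, there is $G\subseteq\mathbb N$ such that $\sum_{n\notin G}a_n<\infty$ and $b_n\to0$ along $G$.*
2. *For $\delta>0$, every interval $I$ splits into at most $2a(I)/\delta+1$ consecutive pieces. These are alternately a possibly empty interval with $a$-sum at most $\delta$ and a single index.*
3. *If $0<\nu<1$, $b_1=0$ and $b_{n+1}\le\nu b_n+a_n$, then $b_n\le\sum_{j<n}\nu^{n-1-j}a_j$ and $\sum b_n^2\le(1-\nu)^{-2}\sum a_n^2$.*

*Proof.* For (1), choose $\epsilon_n\downarrow0$ with $\sum a_nb_n/\epsilon_n<\infty$ and let $G=\{n:b_n\le\epsilon_n\}$. For (2), repeatedly remove the longest initial piece with sum at most $\delta$, and then the next index. Each such pair has sum greater than $\delta$. Part (3) follows by induction and Young's convolution inequality. ∎

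Given $0\le\mu_n\le\mu<1$, put $S=1/(1-\mu)$ and
$$s_n=1+\mu_{n+1}+\mu_{n+1}\mu_{n+2}+\cdots .$$
Then
$$1\le s_n\le S,\qquad \mu_ns_n=s_{n-1}-1\le\mu s_{n-1}.\tag{2.4}$$

**Lemma 2.4.** *For any sequence $\{x_n\}_{n\ge0}$, let $d_n=x_n-x_{n-1}$, $w_n=x_n+\mu_nd_n$ and $\hat x_n=x_n+\mu_ns_nd_n$. Then*
$$\hat x_{n+1}-\hat x_n=s_n(x_{n+1}-w_n),\qquad \max\{\|\hat x_n-x_n\|,\|\hat x_n-w_n\|\}\le S\|d_n\|.\tag{2.5}$$
*Suppose moreover that $0\le\alpha_n\le\rho_n\le1$ and that vectors $y_n,z_n,g_n$ satisfy*
$$x_{n+1}-w_n=\rho_n(z_n-w_n)+\alpha_ng_n,\qquad\|z_n-y_n\|\le\|w_n-y_n\|.\tag{2.6}$$
*Put $D_n=\|d_n\|^2+\rho_n\|w_n-y_n\|^2+\alpha_n\|g_n\|^2$. Then*
$$\|\hat x_{n+1}-\hat x_n\|^2+\rho_n\|\hat x_n-y_n\|^2+\rho_n\|\hat x_n-z_n\|^2\le KD_n,\tag{2.7}$$
*and for every $v\in H$,*
$$\|\hat x_{n+1}-v\|^2=\|\hat x_n-v\|^2-2s_n\rho_n\langle w_n-z_n,y_n-v\rangle+2s_n\alpha_n\langle g_n,z_n-v\rangle+\varepsilon_n,\tag{2.8}$$
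*where $|\varepsilon_n|\le KD_n$. Here $K$ depends only on $\mu$.*

*Proof.* By (2.4), $\hat x_{n+1}=x_n+s_nd_{n+1}$, which gives (2.5). Inequality (2.7) follows from (2.5), (2.6) and $\|z_n-w_n\|\le2\|w_n-y_n\|$. Expanding the square gives (2.8) with
$$\varepsilon_n=\|\hat x_{n+1}-\hat x_n\|^2+2s_n\rho_n\langle z_n-w_n,\hat x_n-y_n\rangle+2s_n\alpha_n\langle g_n,\hat x_n-z_n\rangle .$$
The bound on $\varepsilon_n$ follows from (2.7) and $\alpha_n\le\rho_n$. ∎

## 3. Main Results

Fix $L>0$. From now on the parameters satisfy the following bounds.

**(P)** There are $\mu\in(0,1)$, $\lambda\in(0,1/L)$ and $\rho<\dfrac{(1-\mu)^2}{1-\mu+2\mu^2}$ such that
$$0\le\mu_n\le\mu,\qquad0<\lambda_n\le\lambda,\qquad\alpha_n>0,\qquad\beta_n\ge0,\qquad\rho_n\le\rho .$$

For $\rho=1/2$, the restriction is $\mu<1/3$. None of the sequences has to be monotone. We call the parameters **admissible** if (1.1) converges weakly to a point of $\Omega$ for all $H,C,F,U$ satisfying (A) and all $x_0,x_1\in H$.

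**Theorem 3.1.** *Assume (A), (P) and the following conditions:*

- **(C1)** $\sum\alpha_n=\infty$;
- **(C2)** $\sum\sigma_n=\infty$;
- **(C3)** *there are $\delta,T>0$ such that, whenever $i\le m\le n$ and $\sigma[i,n)\le\delta$, we have $\alpha[i,m)\le T$ or $\tau[m,n)\le T$.*

*Then the sequence $\{x_n\}$ generated by (1.1) converges weakly to a point of $Fix(U)\cap VI(C,F)$.*

*Proof.* Put $g_n=Uz_n-z_n$. Since $w_n-\lambda_nFw_n-y_n\in N_C(y_n)$, we have
$$(w_n-z_n)/\lambda_n\in Ay_n,\qquad\|z_n-y_n\|\le\lambda L\|w_n-y_n\|.\tag{3.1}$$
Thus Lemma 2.4 applies. By (2.8) and the monotonicity of $A$, for all $v^*\in Av$,
$$\|\hat x_{n+1}-v\|^2\le\|\hat x_n-v\|^2-2s_n\tau_n\langle v^*,y_n-v\rangle+2s_n\alpha_n\langle g_n,z_n-v\rangle+KD_n.\tag{3.2}$$
The proof has six claims. All sequences of indices in it tend to infinity.

**Claim 1.** *All the sequences in (1.1) are bounded. For every $p\in\Omega$, the limit $\lim\|\hat x_n-p\|$ exists, and*
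$$\sum D_n<\infty,\qquad\sum\tau_n\langle Fp,y_n-p\rangle<\infty.$$

Write $\ell(v)=\langle Fp,v-p\rangle$, which is nonnegative on $C$. From (3.1) and $Fp\in Ap$,
$$\begin{aligned}\|z_n-p\|^2&=\|w_n-p\|^2-\|w_n-y_n\|^2+\|z_n-y_n\|^2-2\langle w_n-z_n,y_n-p\rangle\\&\le\|w_n-p\|^2-(1-\lambda^2L^2)\|w_n-y_n\|^2-2\lambda_n\ell(y_n).\end{aligned}\tag{3.3}$$
Let $Q_n=\beta_n\|z_n-w_n\|^2+\alpha_n\|Uz_n-w_n\|^2$. By (2.1), (3.3) and $\|Uz_n-p\|\le\|z_n-p\|$,
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-(1-\lambda^2L^2)\rho_n\|w_n-y_n\|^2-2\tau_n\ell(y_n)-(1-\rho)Q_n.$$
We also have
$$\|x_{n+1}-w_n\|^2\le\rho Q_n,\qquad \alpha_n\|g_n\|^2\le2Q_n+8\rho_n\|w_n-y_n\|^2.$$
By (P), we can choose $\kappa$ with
$$\frac{\mu(1+\mu)}{(1-\mu)^2}<\kappa<\frac{1-\rho}{\rho}.$$
Put $V_n=\rho_n\|w_n-y_n\|^2+\alpha_n\|g_n\|^2+\tau_n\ell(y_n)$. For some $c>0$ we obtain
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\kappa\|x_{n+1}-w_n\|^2-cV_n.\tag{3.4}$$

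Let $\phi_n=\|x_n-p\|^2$ and $B=\kappa(1-\mu)$. Then
$$\|w_n-p\|^2=\phi_n+\mu_n(\phi_n-\phi_{n-1})+\mu_n(1+\mu_n)\|d_n\|^2,$$
$$\|x_{n+1}-w_n\|^2\ge(1-\mu)\|d_{n+1}\|^2-(\mu^{-1}-1)\mu_n^2\|d_n\|^2\ge(1-\mu)\big(\|d_{n+1}\|^2-\mu_n\|d_n\|^2\big).$$
Substituting these in (3.4) gives
$$\phi_{n+1}-\phi_n+B\|d_{n+1}\|^2\le\mu_n(\phi_n-\phi_{n-1})+\mu_n(1+\mu+B)\|d_n\|^2-cV_n.\tag{3.5}$$
Define
$$E_n=\phi_{n-1}+s_{n-1}\big(\phi_n-\phi_{n-1}+B\|d_n\|^2\big)=\|\hat x_n-p\|^2+s_{n-1}(B-\mu_ns_n)\|d_n\|^2 .$$
Since $B>\mu S$, we have $E_n\ge\|\hat x_n-p\|^2$. Moreover,
$$B-\mu(1+\mu+B)=\kappa(1-\mu)^2-\mu(1+\mu)>0.$$
Multiply (3.5) by $s_n$ and use (2.4). After decreasing $c$, we get
$$E_{n+1}+c\big(D_n+\tau_n\ell(y_n)\big)\le E_n,\tag{3.6}$$
where $c$ depends only on $\mu$, $\rho$ and $\lambda L$. Together with (2.5) and (3.3), this proves Claim 1. Conditions (C1)–(C3) have not been used so far.

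In particular, $\hat x_n-x_n$, $\hat x_n-w_n$ and $\hat x_{n+1}-\hat x_n$ tend to zero. We record one more consequence. If $\hat x_{i_k}\rightharpoonup q$, $\hat x_{j_k}\rightharpoonup q'$ and $p\in\Omega$, then
$$\|\hat x_{j_k}-q\|^2-\|\hat x_{i_k}-q\|^2\to2\langle q-q',q-p\rangle.\tag{3.7}$$
To see this, subtract the null sequence $\|\hat x_{j_k}-p\|^2-\|\hat x_{i_k}-p\|^2$.

**Claim 2.** *Let $r_n=\|\hat x_n-J_1\hat x_n\|$. Then $\sum\sigma_nr_n^2<\infty$. If $i_k\le m_k$, $r_{i_k}\to0$ and $\alpha[i_k,m_k)$ is bounded, then $r_{m_k}\to0$.*

By (2.3) and (3.1), $\lambda_nr_n\le\lambda\|\hat x_n-y_n\|+2\|w_n-z_n\|$. Hence $\sigma_nr_n^2\le KD_n$.

Fix $i\le m$, and let $j$ minimize $r_n$ over $i\le n\le m$. Put $u_j=J_1\hat x_j$ and $u_j^*=\hat x_j-u_j\in Au_j$. For $n\ge j$, define
$$u_{n+1}=J_{s_n\tau_n}u_n,\qquad u_{n+1}^*=\frac{u_n-u_{n+1}}{s_n\tau_n}\in Au_{n+1}.$$
Monotonicity gives $\langle u_n^*-u_{n+1}^*,u_{n+1}^*\rangle\ge0$, so $\|u_n^*\|\le r_j$ for all $n\ge j$. Also $\|u_n-p\|\le\|\hat x_j-p\|$ for $p\in\Omega$, so the points $u_n$ are bounded independently of $j$.

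Apply (3.2) to $(u_{n+1},u_{n+1}^*)$ and use
$$\|\hat x_n-u_{n+1}\|^2-2\langle u_n-u_{n+1},\hat x_n-u_{n+1}\rangle\le\|\hat x_n-u_n\|^2.$$
This yields
$$\|\hat x_{n+1}-u_{n+1}\|^2\le\|\hat x_n-u_n\|^2+2S\tau_nr_j\|\hat x_n-y_n\|+K\alpha_n\|g_n\|+KD_n.$$
For $j\le n<m$, the choice of $j$ gives
$$2\tau_nr_j\|\hat x_n-y_n\|\le\sigma_nr_n^2+\rho_n\|\hat x_n-y_n\|^2\le KD_n.$$
Summing, and then using (2.3), we find
$$r_m^2\le K\Big(r_i^2+D[i,m)+\sum_{n=i}^{m-1}\alpha_n\|g_n\|\Big)\le K\Big(r_i^2+D[i,m)+\sqrt{\alpha[i,m)\,D[i,m)}\Big).$$
Since $\sum D_n<\infty$, Claim 2 follows.

By Lemma 2.3(1), there are sets $G_0,G_1\subseteq\mathbb N$ such that
$$\sum_{n\notin G_0}\sigma_n<\infty,\qquad r_n\to0\ \text{ along } G_0,$$
$$\sum_{n\notin G_1}\alpha_n<\infty,\qquad\|g_n\|+\|w_n-y_n\|\to0\ \text{ along } G_1.$$
Both sets are infinite, by (C2) and (C1).

**Claim 3.** *There is $p\in\Omega$ such that $\hat x_{n_k}\rightharpoonup p$ whenever $r_{n_k}\to0$.*

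Suppose that $r_{n_k}\to0$ and $\hat x_{n_k}\rightharpoonup q$. Then $0\in Aq$ by Lemma 2.1. Let $m_k$ be the first element of $G_1$ with $m_k\ge n_k$. Then $\alpha[n_k,m_k)\to0$, so $r_{m_k}\to0$ by Claim 2.

Along a subsequence, $\hat x_{m_k}\rightharpoonup q'\in VI(C,F)$. Since $z_{m_k}-\hat x_{m_k}\to0$ and $g_{m_k}\to0$, demiclosedness gives $q'\in\Omega$. Summing (3.2) with $(v,v^*)=(q,0)$ gives
$$\|\hat x_{m_k}-q\|^2-\|\hat x_{n_k}-q\|^2\le o(1).$$
By (3.7) with $p=q'$, the left side tends to $2\|q-q'\|^2$. Hence $q=q'\in\Omega$. Such points $q$ exist because $G_0$ is infinite, and they all coincide by Lemma 2.2. This proves Claim 3.

Fix this $p$. Let $\ell(v)=\langle Fp,v-p\rangle$ and $C_0=\{v\in C:\ell(v)=0\}$.

**Claim 4.** *There are sets $N_1,N_2$, whose union contains all large integers, with the following properties:*

- *$\sum_{n\notin N_1}\alpha_n<\infty$, and the weak cluster points of $\{\hat x_n\}_{n\in N_1}$ lie in $C\cap Fix(U)$;*
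- *$\sum_{n\notin N_2}\tau_n<\infty$, and the weak cluster points of $\{\hat x_n\}_{n\in N_2}$ lie in $C_0$.*

By Claim 1 and Lemma 2.3(1), there is $G_2$ such that $\sum_{n\notin G_2}\tau_n<\infty$ and $\ell(y_n)+\|w_n-y_n\|\to0$ along $G_2$. For large $n$, let $i=i(n)$ be the largest element of $G_1\cup G_2$ with $i\le n$. Then $i(n)\to\infty$.

If $n>i$, summing (3.2) with $(v,v^*)=(y_i,Fy_i)$ gives
$$\|\hat x_n-y_i\|^2\le\|\hat x_{i+1}-y_i\|^2+K\sum_{i<j<n}(\tau_j+\alpha_j+D_j).$$
The indices in this sum lie outside $G_1\cup G_2$, so the sum tends to zero. Along $G_1\cup G_2$, the vectors $\hat x_i-y_i$, $\hat x_{i+1}-y_i$ and $z_i-y_i$ tend to zero. Consequently
$$\hat x_n-y_{i(n)}\to0,\qquad \hat x_n-z_{i(n)}\to0.$$
The sets $N_1=\{n:i(n)\in G_1\}\supseteq G_1$ and $N_2=\{n:i(n)\in G_2\}\supseteq G_2$ have the required properties.

**Claim 5.** *If $n_k\le m_k$, $\tau[n_k,m_k)$ is bounded and $\hat x_{m_k}\rightharpoonup p$, then $\hat x_{n_k}\rightharpoonup p$.*

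It suffices to treat the case $\tau[n_k,m_k)\le\eta:=1/(8SL)$. Indeed, Lemma 2.3(2) splits the intervals into a bounded number of such pieces and single indices. We can cross these pieces backwards one at a time, using $\hat x_{n+1}-\hat x_n\to0$ at the single indices.

Let $M$ be the supremum of $\|q-p\|$ over all weak cluster points $q$ of all sequences $\{\hat x_{i_k}\}$ with $n_k\le i_k\le m_k$. We must show that $M=0$. By weak compactness, for every $a\in H$,
$$\limsup_k\max_{n_k\le n\le m_k}\langle a,p-\hat x_n\rangle\le M\|a\|.\tag{3.8}$$

Consider, along a subsequence, indices $n_k\le i_k\le j_k\le m_k$ with $\hat x_{i_k}\rightharpoonup q\in C$ and $\hat x_{j_k}\rightharpoonup q'$. Suppose that both of the following hold:

- (a) $q\in Fix(U)$, or $\alpha[i_k,j_k)\to0$;
- (b) $q\in C_0$, or $\tau[i_k,j_k)\to0$.

We show that
$$\|q-p\|\le\|q'-p\|+M/4.\tag{3.9}$$
Sum (3.2) with $(v,v^*)=(q,Fq)$ over $i_k\le n<j_k$. By (a) and (2.2), the terms containing $g_n$ contribute at most $o(1)$. Thus (3.7) gives
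$$\langle q-q',q-p\rangle\le\limsup_k\sum_{n=i_k}^{j_k-1}s_n\tau_n\langle Fq,q-y_n\rangle .$$
The right side is zero if $\tau[i_k,j_k)\to0$. Otherwise $q\in C_0$, so $\langle Fp,q-y_n\rangle=-\ell(y_n)\le0$. Then (3.8) gives, uniformly in $n$,
$$\langle Fq,q-y_n\rangle\le\langle Fq-Fp,q-y_n\rangle\le2LM\|q-p\|+o(1)+K\|\hat x_n-y_n\|.$$
By (2.7) and the Cauchy–Schwarz inequality, $\sum_{n=i_k}^{j_k-1}\tau_n\|\hat x_n-y_n\|\to0$. In both cases,
$$\|q-p\|^2-\langle q'-p,q-p\rangle\le2SL\eta M\|q-p\|=\tfrac14M\|q-p\|,$$
which implies (3.9).

Now let $\hat x_{i_k}\rightharpoonup q$ be any limit in the definition of $M$. Passing to a subsequence, we may assume that all $i_k$ lie in $N_1$, or that all lie in $N_2$.

- In the first case, let $j_k$ be the first index $\ge i_k$ in $N_2\cup\{m_k\}$. Then $q\in C\cap Fix(U)$ and $\tau[i_k,j_k)\to0$.
- In the second case, let $j_k$ be the first index $\ge i_k$ in $N_1\cup\{m_k\}$. Then $q\in C_0$ and $\alpha[i_k,j_k)\to0$.

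Pass to a further subsequence with $\hat x_{j_k}\rightharpoonup q'$. In either case (3.9) holds.

If $j_k=m_k$ infinitely often, then $q'=p$. Otherwise, for large $k$, the set $\{j_k-1,j_k\}$ meets both $N_1$ and $N_2$. Since $\hat x_{j_k}-\hat x_{j_k-1}\to0$, Claim 4 shows that in both situations $q'\in C_0\cap Fix(U)$.

We may therefore apply (3.9) again, from $j_k$ to $m_k$, to get $\|q'-p\|\le M/4$. Hence $\|q-p\|\le M/2$. Taking the supremum over $q$ gives $M=0$.

**Claim 6.** *$x_n\rightharpoonup p$.*

By Claim 3, $\hat x_n\rightharpoonup p$ along $G_0$. Let $n_k\notin G_0$, and let $i_k<n_k<m_k$ be the neighbouring elements of $G_0$. Then $\sigma[i_k+1,m_k)\to0$. By (C3), there is a subsequence along which $\alpha[i_k+1,n_k)\le T$, or one along which $\tau[n_k,m_k)\le T$.

In the first case $r_{n_k}\to0$ by Claim 2, and $\hat x_{n_k}\rightharpoonup p$ by Claim 3. In the second case $\hat x_{n_k}\rightharpoonup p$ by Claim 5. Thus every subsequence of $\{\hat x_n\}$ has a further subsequence converging weakly to $p$. Since $\hat x_n-x_n\to0$, the proof is complete. ∎

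The next theorem shows that (C1)–(C3) are exact in two regimes. Its necessity statements use the examples of Section 4.

**Theorem 3.2.** *Assume (P).*

1. *Conditions (C1) and (C2) are necessary for admissibility.*
2. *Suppose that $\alpha_n=O(\sigma_n)$, which holds if $\inf\lambda_n>0$. Then the parameters are admissible if and only if $\sum\alpha_n=\infty$.*
3. *Suppose that $\beta_n=O(\alpha_n)$, which holds if $\inf\alpha_n>0$ or $\beta_n\equiv0$. Then the parameters are admissible if and only if $\sum\tau_n=\infty$ and (W) holds.*

*Proof.* Part (1) is proved in Examples 4.1 and 4.2. In part (2), condition (C3) is automatic and (C1) implies (C2). So the assertion follows from Theorem 3.1 and part (1).

For part (3), condition (W) implies (C3). Together with $\sum\tau_n=\infty$ it gives (C2), and (C1) follows because $\tau_n=O(\alpha_n)$. This proves sufficiency.

Conversely, admissibility implies (C2), and hence $\sum\tau_n=\infty$. Suppose that (W) fails. Then for all $\delta,T>0$ there is an interval $I$ with $\sigma(I)\le\delta$ and $\tau(I)>T$. Indeed, otherwise Lemma 2.3(2) would give
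$$\tau(I)\le(T+\lambda)\big(2\sigma(I)/\delta+1\big)$$
for every $I$. Since $\tau_n^2/\alpha_n=O(\sigma_n)$, Example 4.4 shows that the parameters are not admissible. ∎

**Corollary 3.3.** *Assume (A). Let $\lambda_n\equiv\lambda\in(0,1/L)$, $0\le\mu_n\le\mu<1/3$, $\alpha_n>0$, $\beta_n\ge0$, $\gamma_n\ge1/2$ and $\sum\alpha_n=\infty$. Then (1.1) converges weakly to a point of $\Omega$. This contains [14, Theorem 3.1] and [15, Theorem 3.1].*

*Proof.* Apply Theorem 3.2(2) with $\rho=1/2$. ∎

**Corollary 3.4.** *Assume (P) and $\lambda_n\to0$. No weights with $\beta_n=O(\alpha_n)$ are admissible. If $\sum\lambda_n^2=\infty$, then the weights $\alpha_n=\rho(\lambda_n/\lambda)^2$ and $\beta_n=\rho-\alpha_n$ are admissible.*

*Proof.* Suppose that (W) holds with constant $K$. All sufficiently late intervals satisfy $\sigma(I)\le\tau(I)/(2K)$, so $\tau(I)\le2K$. Hence $\sum\tau_n<\infty$, and the first assertion follows from Theorem 3.2(3). The second follows from Theorem 3.2(2). ∎

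**Corollary 3.5.** *Assume (P) with $\rho_n\equiv\rho$, $\lambda_n=\lambda n^{-a}$ and $\alpha_n=\rho n^{-b}$, where $a,b\ge0$. Exclude the case $0<a=b\le1/2$. Then the parameters are admissible if and only if $2a\le b\le1$.*

*Proof.* Sufficiency is Theorem 3.2(2). Part (1) of that theorem rules out $b>1$ and $a>1/2$. In the remaining cases, $b<a$ is ruled out by Example 4.4 and $a<b<2a$ by Example 4.5. ∎

## 4. Examples

Throughout this section (P) holds. Multiplying $F$ by a positive constant and dividing $\lambda_n$ by the same constant does not change (1.1). We may therefore assume $L=2$. Since $\rho S<1$, we then have $s_n\tau_n\le1/2$.

In the first two examples, $\Omega=\{0\}$ and $x_0=x_1$ is a unit vector. By (3.6), $\|w_n\|\le K$ with $K$ independent of the number $\epsilon\in(0,1)$ used below.

**Example 4.1.** Suppose that $\sum\alpha_n<\infty$. Take $H=C=\mathbb R$, $F=0$ and $Ux=(1-\epsilon)x$. By (2.5),
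$$|\hat x_n-x_1|\le K\epsilon\sum\alpha_j\le1/2$$
for small $\epsilon$. Hence $x_n\not\to0$.

**Example 4.2.** Suppose that $\sum\sigma_n<\infty$. Take $H=C=\mathbb R^2$, $U=I$ and $F(a,b)=\epsilon(-b,a)$. Then
$$\|w_n-y_n\|\le K\epsilon\lambda_n,\qquad\|d_{n+1}\|\le\mu\|d_n\|+K\epsilon\tau_n.$$
Since $\tau_n^2\le\sigma_n$, Lemma 2.3(3) gives $\sum D_n\le K\epsilon^2\sum\sigma_n$. Also $\langle w_n-z_n,y_n\rangle=\lambda_n\langle Fy_n,y_n\rangle=0$. By (2.8),
$$\|\hat x_n\|^2\ge1-K\epsilon^2\sum\sigma_j\ge1/2$$
for small $\epsilon$. Hence $x_n\not\to0$.

The next examples prescribe a nonconvergent path and then build a mapping $U$ that makes the algorithm follow it.

Let $E=L^2([-1,1];\mathbb C)$, regarded as a real Hilbert space. Put
$$(\Lambda f)(\omega)=\mathrm i\omega f(\omega),\qquad e(t)(\omega)=\exp(-\mathrm it\omega)\sqrt{1-|\omega|}.$$
The operator $\Lambda$ is skew, $\|\Lambda\|\le1$, $e'=-\Lambda e$ and $\|e(t)\|=1$. Direct integration and the Riemann–Lebesgue lemma give
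$$\langle e(t+u),e(u)\rangle=\frac{2(1-\cos t)}{t^2}\ge0\quad(t\neq0),\qquad e(t)\rightharpoonup0\quad(|t|\to\infty).\tag{4.1}$$

Given a sequence $\{X_n\}$, its *attached orbit* is defined by $x_0=x_1=X_1$ and $x_{n+1}=w_n+(X_{n+1}-X_n)/s_n$. By (2.5),
$$\hat x_n=X_n,\qquad\|d_{n+1}\|\le\mu\|d_n\|+\|X_{n+1}-X_n\|.\tag{4.2}$$

**Lemma 4.3.** *Assume (C1). Let $F_0$ be a skew linear operator on a Hilbert space $H_0$ with $\|F_0\|\le2$. Let $Z_0\subseteq H_0$ be bounded, closed and convex, with $0\in Z_0$. Let $I_1,I_2,\dots$ be successive disjoint intervals with $\sigma(I_k)\le4^{-k}$, and let $\mathcal I$ be their union. Let $\{X_n\},\{h_n\}\subseteq H_0$ be bounded, with $X_n=X_{n+1}=h_n=0$ for $n\notin\mathcal I$. Suppose that:*

- *(a) for $n\in\mathcal I$,*
$$\|X_{n+1}-X_n\|\le K\tau_n,\qquad\|X_{n+1}-X_n+s_n\tau_nF_0X_n-s_n\alpha_nh_n\|\le K\tau_n^2;$$
- *(b) $\sum\alpha_n\|h_n\|^2<\infty$, and $\langle h_n,v\rangle\ge0$ for all $v\in Z_0$;*
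- *(c) $\tau_n\big(\lambda_n+\sum_{j<n}\mu^{n-1-j}\tau_j\big)=O(\alpha_n)$;*
- *(d) for some $N_0\subseteq\mathbb N$ with $\sum_{n\in N_0}\alpha_n<\infty$, all weak cluster points of $\{X_n\}_{n\notin N_0}$ lie in $Z_0$;*
- *(e) $\{X_n\}$ does not converge weakly.*

*Then the parameters are not admissible.*

*Proof.* Let $\{x_n\}$ be the orbit attached to $\{X_n\}$. Put $y_n=w_n-\lambda_nF_0w_n$ and $z_n=w_n-\lambda_nF_0y_n$. Define $g_n$ by (2.6), that is,
$$s_n\alpha_ng_n=X_{n+1}-X_n+s_n\tau_nF_0y_n .$$

**Claim 1.** *The sequence $\{g_n\}$ is bounded, $\sum D_n<\infty$, and $\sum\alpha_n\sup_{v\in Z_0}\langle g_n,-v\rangle<\infty$.*

By (4.2) and Lemma 2.3(3),
$$\|d_n\|\le K\sum_{j<n,\ j\in\mathcal I}\mu^{n-1-j}\tau_j,\qquad\sum\|d_n\|^2<\infty.$$
On $I_k$ we have $\tau_j\le\sqrt{\sigma_j}\le2^{-k}$. Summing the geometric tails after each $I_k$ therefore gives
$$\sum_{n\notin\mathcal I}\|d_n\|\le K\sum_k2^{-k}<\infty.$$
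Put $\xi_n=\lambda_n\mathbf 1_{\mathcal I}(n)+\|d_n\|$. These estimates show that $\sum\rho_n\xi_n^2<\infty$ and $\sum\tau_n\xi_n<\infty$. By (c), $\tau_n\xi_n=O(\alpha_n)$.

Since $X_n=0$ outside $\mathcal I$, we have $\|w_n-y_n\|+\|y_n-X_n\|\le K\xi_n$. Hence (a) gives
$$\alpha_n\|g_n-h_n\|\le K\tau_n\xi_n.$$
Thus $\{g_n-h_n\}$ is bounded and $\sum\alpha_n\|g_n-h_n\|<\infty$. Claim 1 now follows from (b).

Define
$$\eta_n=\mathbf 1_{N_0}(n)+\|z_n-X_n\|^2+2^{-n},\qquad f_n=\eta_n+\sup_{v\in Z_0}\big(2\langle g_n,z_n-v\rangle+\|g_n\|^2\big).$$
Both sequences are bounded, and $\sum\alpha_n\eta_n<\infty$ by (2.7). Since $|f_n|\le\eta_n+K\|g_n\|$, we also have $\sum\alpha_nf_n^2<\infty$. As $F_0$ is skew, (2.8) gives
$$2s_n\alpha_n\langle g_n,z_n\rangle=\|X_{n+1}\|^2-\|X_n\|^2-\varepsilon_n.$$
Together with Claim 1, this shows that the partial sums of $\sum s_n\alpha_nf_n$ are bounded.

We next add a weakly null component that compensates for $f_n$.

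**Claim 2.** *There is a bounded sequence $\{Y_n\}\subseteq E\times\mathbb R$ with the following properties. Let $x_n',w_n',d_n'$ belong to its attached orbit, and let $g_n'=(Y_{n+1}-Y_n)/(s_n\alpha_n)$. Then the points $w_n'$ are distinct, $w_n'\rightharpoonup0$, and*
$$2\langle g_n',w_n'\rangle+\|g_n'\|^2\le-f_n.\tag{4.3}$$

Let $\psi_n=(1+\alpha_1+\dots+\alpha_n)^{-1}$. By the Abel–Dini theorem, $\sum\alpha_n\psi_n=\infty$ and $\sum\alpha_n\psi_n^2<\infty$. Put
$$b_n=|f_n|+\psi_n,\qquad P_1=0,\qquad P_{n+1}=\tfrac{1+\mu}{2}P_n+\alpha_nb_n,\qquad c_n=b_n+P_n.$$
Then $\{c_n\}$ is bounded. By Lemma 2.3(3), $\sum P_n^2<\infty$, so $\sum\alpha_nc_n^2<\infty$. With $N=64S^2+16$, define
$$R_n^2=R^2-\sum_{j<n}s_j\alpha_j(f_j+Nc_j^2),\qquad Y_n=\Big(R_n\,e\Big(\frac1R\sum_{j<n}\alpha_j\psi_j\Big),\ \sum_{j\ge n}\alpha_j\psi_j^2\Big).$$
For $R$ large enough, $R/2\le R_n\le2R$ and $|R_{n+1}-R_n|\le\alpha_nc_n$ for all $n$. Hence $\|Y_{n+1}-Y_n\|\le4\alpha_nc_n$ and $\|g_n'\|\le4c_n$.

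By (4.2) and induction, $\|d_n'\|\le8SP_n$. Thus $\|w_n'-Y_n\|\le8S^2P_n\to0$, and $w_n'\rightharpoonup0$ by (4.1). Furthermore,
$$2\langle g_n',Y_n\rangle\le\frac{\|Y_{n+1}\|^2-\|Y_n\|^2}{s_n\alpha_n}\le-f_n-Nc_n^2,$$
$$2\langle g_n',w_n'-Y_n\rangle+\|g_n'\|^2\le Nc_n^2.$$
Adding these gives (4.3).

Finally, the last coordinate of $x_{n+1}'-w_n'$ is negative. By induction, so is that of $d_{n+1}'$, and hence that of
$$w_{n+1}'-w_n'=(x_{n+1}'-w_n')+\mu_{n+1}d_{n+1}'.$$
The points $w_n'$ are therefore distinct.

**Claim 3.** *The sequence $\{(x_n,x_n')\}$ is generated by (1.1) for a problem satisfying (A).*

Let $H=C=H_0\times(E\times\mathbb R)$, $F(x,x')=(F_0x,0)$ and $Z=Z_0\times\{0\}$. Put $\tilde z_n=(z_n,w_n')$ and $\tilde g_n=(g_n,g_n')$. As the points $\tilde z_n$ are distinct, we may define
$$U\tilde z_n=\tilde z_n+\tilde g_n,\qquad Ux=P_Zx\quad\text{at all other points}.$$
By (4.3),
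$$\|U\tilde z_n-v\|^2\le\|\tilde z_n-v\|^2-\eta_n\qquad(v\in Z).\tag{4.4}$$
In particular, $\tilde z_n\notin Z$ and $\tilde g_n\ne0$. Thus $Fix(U)=Z$, the mapping $U$ is quasi-nonexpansive, and $0\in\Omega$.

To check demiclosedness, let $u_j\rightharpoonup u$ and $u_j-Uu_j\to0$. If infinitely many $u_j$ are not of the form $\tilde z_n$, then $u\in Z$ because $Z$ is weakly closed. Otherwise $u_j=\tilde z_{n_j}$ for large $j$, and (4.4) with $v=0$ gives $\eta_{n_j}\le K\|\tilde g_{n_j}\|\to0$. Therefore $n_j\to\infty$, eventually $n_j\notin N_0$, and $z_{n_j}-X_{n_j}\to0$. By (d) and Claim 2, $u\in Z$.

By construction, $\{(x_n,x_n')\}$ satisfies (1.1). Since $x_n-X_n\to0$, it does not converge weakly, by (e). ∎

**Example 4.4.** *Suppose that $\tau_n=O(\alpha_n)$ and that, for all $\delta,T>0$, there is an interval $I$ with $\tau(I)>T$ and $\sum_{n\in I}\tau_n^2/\alpha_n\le\delta$. Then the parameters are not admissible. This applies in particular if $\tau_n=o(\alpha_n)$ and $\sum\tau_n=\infty$.*

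Deleting the indices below a fixed bound lowers $\tau(I)$ by a bounded amount. We can therefore choose successive disjoint intervals with
$$\tau(I_k)\ge k+2,\qquad\sigma(I_k)\le\sum_{n\in I_k}\tau_n^2/\alpha_n\le4^{-k}.$$
Conditions (C1) and (c) follow from $\tau_n=O(\alpha_n)$. Take
$$H_0=E\times E,\qquad F_0(a,b)=(\Lambda a+b,-a),\qquad Z_0=\overline{\operatorname{conv}}\big(\{0\}\cup e(\mathbb R)\big)\times\{0\}.$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $T_k=\sum_{j\in I_k}s_j\tau_j\ge k+2$. On $[0,T_k]$, define
$$a_k(t)=\chi(t)\chi(T_k-t)e(t),\qquad b_k(t)=\chi'(T_k-t)e(t).$$
These curves vanish at both endpoints. They and their first two derivatives are bounded uniformly in $k$, and
$$a_k'+\Lambda a_k+b_k=\chi'e.$$
For $n\in I_k$, put $t_n=\sum_{j\in I_k,\,j<n}s_j\tau_j$ and
$$X_n=\big(a_k(t_n),b_k(t_n)\big),\qquad h_n=\frac{\tau_n}{\alpha_n}\big(\chi'(t_n)e(t_n),\ b_k'(t_n)-a_k(t_n)\big).$$
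Set $X_n=h_n=0$ for all other $n$.

Taylor's formula gives (a). Condition (b) follows from the choice of $I_k$ and from (4.1). We always have $(a_k(t),0)\in Z_0$, and $b_k(t)\neq0$ only if $t\ge T_k-1$. By (4.1), condition (d) holds with $N_0=\emptyset$.

At the first index of $I_k$ we have $X_n=0$. At some later index of $I_k$ we have $t_n\in[1,2]$, and there
$$\langle X_n,(e(0),0)\rangle\ge1-t_n^2/12\ge2/3.$$
Hence (e) holds, and Lemma 4.3 applies.

**Example 4.5.** *Suppose that $\sum\alpha_n=\infty$, $\sigma_n=o(\alpha_n)$, $\alpha_n=o(\tau_n)$ and $\tau_{n+1}/\tau_n\to1$. Then the parameters are not admissible.*

Choose successive disjoint intervals so far out that
$$2^k\le\alpha(I_k)\le2^k+1,\qquad\sigma(I_k)\le4^{-k},\qquad\alpha_n\le4^{-k}\tau_n\ \text{ on } I_k.$$
Take $H_0=E$, $F_0=\Lambda$ and $Z_0=\{0\}$, and let $t_n=\sum_{j<n}s_j\tau_j$. For $n\in I_k$, let $u_n=\alpha[\min I_k,n)/\alpha(I_k)$. Choose $n_k\in I_k$ with $u_{n_k}\in[1/2,5/8]$. Put
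$$X_n=\sin(\pi u_n)\,e(t_n-t_{n_k})\qquad(n\in I_k),$$
and $X_n=0$ for all other $n$.

By Taylor's formula, (a) holds with
$$h_n=\frac{\sin\big(\pi u_n+\pi\alpha_n/\alpha(I_k)\big)-\sin(\pi u_n)}{s_n\alpha_n}\,e(t_{n+1}-t_{n_k})\qquad(n\in I_k).$$
Since $\|h_n\|\le\pi/\alpha(I_k)$ on $I_k$, condition (b) holds. The ratio condition gives $\sum_{j<n}\mu^{n-1-j}\tau_j\le K\tau_n$. So the expression in (c) is $O(\sigma_n)$, and (c) holds.

Let $N_0=\bigcup_k\{n\in I_k:|t_n-t_{n_k}|\le k\}$. Then $\alpha(N_0\cap I_k)\le4^{-k}(2k+1)$, and $X_n\rightharpoonup0$ outside $N_0$. This is (d). Finally, $\langle X_{n_k},e(0)\rangle>1/2$ and $X_{\min I_k}=0$, which gives (e). Lemma 4.3 applies.

**Example 4.6.** Let $\mu<1/3$, $\alpha_n=1/2$ and $\beta_n=0$. Put $\lambda_n=\lambda$ when $n$ is a perfect square, and $\lambda_n=\lambda n^{-c}$ otherwise.

For $c=1/2$, the sum of $\tau_n$ strictly between consecutive squares is at most $\lambda$. Hence (W) holds and the parameters are admissible.

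For $c=1/4$, the $\lfloor k^{3/4}\rfloor$ indices following $k^2$ have $\tau$-sum of order $k^{1/4}$ and $\sigma$-sum of order $k^{-1/4}$. Hence (W) fails. Thus *increasing* the step sizes within $(0,\lambda]$ can destroy admissibility.

## 5. Conclusions

Under the bounds (P), the hybrid Mann-type algorithm converges weakly whenever (C1)–(C3) hold. Neither the weights nor the step sizes need a positive lower bound. The conditions are necessary and sufficient if $\alpha_n=O(\rho_n\lambda_n^2)$, where they reduce to $\sum\alpha_n=\infty$. They are also necessary and sufficient if $\beta_n=O(\alpha_n)$, where they reduce to $\sum\rho_n\lambda_n=\infty$ together with (W).

Two questions remain open. First, we have not proved that (C3) is necessary for every parameter sequence. Among the schedules of Corollary 3.5, only $0<a=b\le1/2$ is undecided. Second, the counterexamples built with Lemma 4.3 are infinite-dimensional, and their mappings $U$ need not be continuous, as (A) permits. Weaker conditions may suffice in finite dimensions or for nonexpansive $U$.
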